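# Minimum Travel in Continuous-Time Distributed Convex Optimization: Dimension-Free Optimality of Steepest Descent and a Kraft Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** A continuous-time algorithm can be made arbitrarily fast by rescaling time. This paper measures progress against the Euclidean distance travelled by each agent, which rescaling does not change, and takes the worst case over all dimensions. For convex costs with prescribed strong convexity (possibly zero), initial distance and initial gradient norm, steepest descent is exactly minimax optimal at every distance simultaneously. Momentum, Hessians, randomization and unlimited communication cannot improve on it. If the condition number κ is prescribed instead of the gradient norm, the minimax travel of a single agent starting within distance R of the optimum is $R\sqrt{\frac12\ln\kappa+O(1)}$. For agents with smoothness constants $M_i$ and strong convexity constants $\mu_i$ of positive sum, the travel budgets $\bar\ell_i$ achievable deterministically are characterized, up to an additive universal multiple of R, by $\sum_iM_ie^{-2\bar\ell_i^2/R^2}\le\sum_i\mu_i$. With a large enough coupling gain, a flow exchanging one variable attains these budgets on every connected undirected graph.

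**Keywords:** continuous-time, distributed optimization, acceleration, lower bound, path length

## 1. INTRODUCTION

In distributed optimization, agents with private costs cooperate to minimize their sum. Gharesifard and Cortés (2014) and Kia et al. (2015) solved this problem with gradient-type flows. Following the continuous-time models of Nesterov's method in Su et al. (2016) and Wibisono et al. (2016), Fitri and Kim (2020) added momentum and proposed to accelerate convergence by increasing a parameter η. Later distributed momentum flows include those of Chakrabarti and Baranwal (2024) and Ren et al. (2026). However, η multiplies the entire vector field, so the agents trace the same curves for every η. This raises a basic question: can any algorithm trace better curves than steepest descent?

Existing treatments of time rescaling normalize the differential equation. Muehlebach and Jordan (2020) constrain the linearization of a smooth autonomous system, and Ushiyama et al. (2022) constrain the spectral radius of its Jacobian. Arc length requires no assumption on the form of the algorithm, and it is proportional to the time needed by an agent with a speed limit. Gupta et al. (2021) studied the length of the gradient flow itself. In terms of the condition number, they obtained $O(\sqrt\kappa)$ for strongly convex costs and $\Theta(\sqrt{\ln\kappa})$ for quadratics in high dimension. Those bounds concern one method and leave room for shorter paths. For example, Newton's flow moves in a straight line on every quadratic. When gradient evaluations are counted, momentum provably helps, and the exact limit is known (Drori and Taylor, 2022). We know of no corresponding exact result for distance travelled.

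This paper makes three contributions.

1. When smoothness constants are not prescribed, every error-versus-distance curve of steepest descent can be forced on every algorithm, up to an arbitrarily small error (Theorem 3). Thus steepest descent is exactly minimax optimal, and for strongly convex costs the minimax travel has a closed form (Corollary 4).
2. For one agent and condition number κ, the squared minimax travel lies between $R^2(\frac12\ln\kappa-\frac14)$ and $R^2(\frac12\ln\kappa+1)$ (Theorem 5). This also closes the above gap for the gradient flow, with the sharp constant.
3. For any number of heterogeneous agents, a Kraft-type inequality describes the deterministically achievable travel budgets up to an additive $O(R)$ (Theorem 6). The flow of Fitri and Kim attains them once it is overdamped, strongly coupled and given a separate η for each agent.

All lower bounds require a large dimension.

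## 2. NOTATION AND PRELIMINARIES

The Euclidean norm is $\|\cdot\|$, and $s_+=\max\{s,0\}$. A function $f$ is μ-strongly convex, $\mu\ge0$, if $f-\frac\mu2\|\cdot\|^2$ is convex. When $\mu=0$, we read $1/\mu$ as ∞, and both $(e^{\mu t}-1)/\mu$ and $(1-e^{-\mu t})/\mu$ as $t$.

Suppose that $f$ is μ-strongly convex with an $M$-Lipschitz gradient, where $0<\mu<M$ and $\kappa=M/\mu$. Let $x^*$ be its minimizer and $f^*=f(x^*)$. The interpolation inequality of Taylor et al. (2017, Theorem 4), applied to $x^*$ and $x$ and rearranged, gives

$$\nabla f(x)^\top(x-x^*)\ge\Big(1-\frac1\kappa\Big)(f(x)-f^*)+\frac{\|\nabla f(x)\|^2}{2M}+\frac\mu2\|x-x^*\|^2.\tag{1}$$

If a random vector $r$ with $\|r\|\le1$ is rotationally symmetric in a subspace of dimension $p$, then computing the second moment gives, for each fixed $w$,

$$\mathbb E|r^\top w|\le\|w\|/\sqrt p.\tag{2}$$

The graph has nodes $\mathcal V=\{1,\dots,N\}$ and symmetric weights $a_{ij}\ge0$. If it is connected, its Laplacian is positive definite on the orthogonal complement of the constant vectors.

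## 3. PROBLEM STATEMENT AND PROPOSED ALGORITHM

### 3.1 Problem Formulation

The agents minimize $f=\sum_{i=1}^Nf_i$ over $\mathbb R^d$. Fix $R>0$ and $\mu_i\ge0$, and put $\mu=\sum_i\mu_i$.

**Assumption 1.** Each $f_i$ is $\mu_i$-strongly convex and has a Lipschitz gradient. The sum has a minimizer $x^*$ with $\|x^*\|\le R$. The graph is connected and undirected.

We use two classes of problems satisfying Assumption 1. Both contain problems of every dimension.

- In $\mathcal F_G$, $\|\nabla f(0)\|\le G$ for a given $G>0$. The Lipschitz constants are arbitrary.
- In $\mathcal F_M$, $\mu>0$ and $\nabla f_i$ is $M_i$-Lipschitz for given $M_i\ge\mu_i$. We write $M=\sum_iM_i$ and $\kappa=M/\mu$.

An *algorithm* assigns locally absolutely continuous paths $x_i:[0,\infty)\to\mathbb R^d$, with $x_i(0)=0$, to every tuple of convex costs with Lipschitz gradients. We assume measurability and the following property.

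**Locality.** Let $x$ be the run on $(f_i)$. If each $\tilde f_i$ agrees with $f_i$ on a neighborhood of $x_i([0,t])$, then the run on $(\tilde f_i)$ agrees with $x$ on $[0,t]$.

In words, $f_i$ can be examined only where agent $i$ has been. Memory, computation, communication and the order of the derivatives used are unrestricted, and the class parameters may be known. A randomized algorithm is a jointly measurable family of algorithms indexed by a random seed.

The *travel* of agent $i$ is

$$\ell_i(t)=\int_0^t\|\dot x_i(s)\|\,ds.$$

### 3.2 Proposed Distributed Algorithm

Our reference is *steepest descent*, in which every agent follows

$$\dot x=-\nabla f(x),\qquad x(0)=0.\tag{3}$$

It can be implemented by instantaneously summing gradients over a spanning tree.

The proposed algorithm needs no such relaying. All states start at zero, and

$$\dot x_i=\eta_i(z_i-x_i),\tag{4a}$$

$$\dot z_i=-N\nabla f_i(x_i)-k\sum_ja_{ij}(z_i-z_j)-v_i,\tag{4b}$$

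$$\dot v_i=k^2\sum_ja_{ij}(z_i-z_j).\tag{4c}$$

Only $z_i$ is exchanged. The structure is that of Fitri and Kim (2020), with different gains. Here $\eta_i$ sets the bandwidth of agent $i$, and a smaller value lets it skip the early turns of the common path. Both (3) and (4) satisfy locality by uniqueness of solutions.

## 4. MAIN RESULT

We first describe the error curves of (3), and then construct problems on which no algorithm improves them.

A *profile* is a nonincreasing function $B:[0,1/\mu)\to[0,G]$ such that

$$\int_0^{1/\mu}2\theta B(\theta)^2\,d\theta\le R^2.\tag{5}$$

Its length is $|B|=\int_0^{1/\mu}B$. Its error curve is defined by

$$\Delta_B\Big(\int_0^\theta B\Big)=\int_\theta^{1/\mu}(1-\mu s)B(s)^2\,ds,$$

with $\Delta_B(\ell)=0$ for $\ell\ge|B|$. This function is nonincreasing and $G$-Lipschitz, is positive on $[0,|B|)$, and tends to zero.

The next lemma restates classical estimates for gradient flows (Brezis, 1973). Siegel and Wojtowytsch (2023) study the related question of which decay curves in time a gradient flow can have.

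**Lemma 1.** For each problem in $\mathcal F_G$ there is a profile $B$ such that (3) has total travel $|B|$, and error $\Delta_B(\ell)$ after travelling ℓ.

*Proof.* Let $a(t)=\|\dot x(t)\|$. By strong convexity, $e^{\mu t}\|x(t+h)-x(t)\|$ is nonincreasing for each $h>0$. Hence $e^{\mu t}a(t)$ is nonincreasing and at most $G$. With $W=(e^{\mu t}-1)/\mu$, strong convexity also gives

$$\frac d{dt}\Big[2W(f(x)-f^*)+e^{\mu t}\|x-x^*\|^2\Big]\le-2Wa^2.\tag{6}$$

Thus $\int_0^\infty2Wa^2\le R^2$ and $f(x(t))\to f^*$, so that $f(x(t))-f^*=\int_t^\infty a^2$.

Set $\theta=(1-e^{-\mu t})/\mu$ and $B(\theta)=e^{\mu t}a(t)$. The claims follow from

$$a\,dt=B\,d\theta,\qquad a^2dt=(1-\mu\theta)B^2d\theta,\qquad Wa^2dt=\theta B^2d\theta.\qquad\square$$

For the lower bounds, let $B$ be a step function equal to $B_j$ on $[\theta_{j-1},\theta_j)$ and zero from $\theta_n$ on, where

$$0=\theta_0<\dots<\theta_n,\qquad B_1>\dots>B_n>B_{n+1}=0.$$

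Take $\lambda,\sigma>0$ with $\mu(\theta_n+2\sigma)\le1$, and orthonormal vectors $e_1,\dots,e_n\in\mathbb R^d$. Put $\beta_j=(B_j^2-B_{j+1}^2)^{1/2}$ and $b=\sum_j\beta_je_j$. Define

$$f_i(x)=\frac{\mu_i}2\|x\|^2-\frac{b^\top x}N+\sum_{j=1}^n\frac{\lambda_{ij}}2\big(e_j^\top x-\beta_j(\theta_j+2\sigma)\big)_+^2,\tag{7}$$

where $\lambda_{ij}\ge0$ and $\sum_i\lambda_{ij}=\lambda$ for every $j$. We call the $j$th summand *wall $j$*. The agents see $b$ at once, but they must reach the walls to learn its individual components.

The gradient of $f_i$ is $(\mu_i+\max_j\lambda_{ij})$-Lipschitz, and $\|\nabla f(0)\|=B_1$. The sum is separable, with minimizer

$$x^*=\sum_j\beta_j\xi_je_j,\qquad \xi_j=\frac{1+\lambda(\theta_j+2\sigma)}{\mu+\lambda}\in\Big[\theta_j+2\sigma,\ \theta_j+2\sigma+\frac1\lambda\Big].\tag{8}$$

Hiding directions by a rotation goes back to Nemirovski and Yudin (1983). The random version below, and the assignment of hidden terms to components that have not yet been examined, adapt ideas of Woodworth and Srebro (2016).

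**Lemma 2.** Fix $B,\lambda,\sigma$ as above and $\varepsilon\in(0,1)$. Let $S\subseteq\mathcal V$ carry weights $L_i>0$ with total $L_S\ge\lambda$. For all sufficiently large $d$, the following holds for every deterministic algorithm.

Let $(e_j)$ be a uniformly random orthonormal frame. One can choose $\lambda_{ij}\in[0,L_i]$ for $i\in S$, and $\lambda_{ij}=0$ otherwise, so that with probability at least $1-\varepsilon$:

(i) If $S=\{i\}$ and $\ell_i(t)\le\int_0^\theta B$, then $e_l^\top x_i(t)\le\beta_l(\theta+\sigma)$ for every $l$ with $\theta_l>\theta$.

(ii) If all agents in $S$ converge to $x^*$, then $\max_{i\in S}\ell_i(\infty)\ge(1-\lambda/L_S)|B|$.

The choice of $\lambda_{ij}$ may depend on the algorithm and the frame, except that $\lambda_{ij}=\lambda$ when $S=\{i\}$.

*Proof.* *Step 1: adding the walls.* Put $t_0=0$ and $\Theta_i(0)=0$. In stage $j$, let $x^{(j)}$ be the run on the costs containing only walls $1,\dots,j-1$. Starting at $t_{j-1}$, let

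$$\dot\Theta_i=\|\dot x_i^{(j)}\|/B_j,\qquad i\in S.$$

The stage ends at the first time $t_j$ at which $\{i\in S:\Theta_i<\theta_j\}$ has weight less than λ.

The functions $\Theta_i$ are continuous and nondecreasing. By induction on $j$, the set $\{i\in S:\Theta_i(t_j)\le\theta_j\}$ therefore has weight at least λ. Distribute wall $j$ among its members, with $\lambda_{ij}\le L_i$. If $t_j=\infty$, read $\Theta_i(t_j)$ as a limit, give all remaining walls to the same agents, and set all later $t_l$ to ∞.

By construction, $x^{(j)}$, $t_j$, the $\lambda_{ij}$ and the functions $\Theta_i$ up to time $t_j$ depend only on $b,e_1,\dots,e_{j-1}$.

*Step 2: the undiscovered directions.* Let $b_j=\sum_{l\ge j}\beta_le_l$, so $\|b_j\|=B_j$. For $l\ge j$, write

$$e_l=\frac{\beta_l}{B_j^2}b_j+r_{lj}.\tag{9}$$

The vector $r_{lj}$ has norm at most one and is orthogonal to $b,e_1,\dots,e_{j-1}$. Conditionally on these vectors, it is rotationally symmetric in their orthogonal complement, because the law of the frame is orthogonally invariant.

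While $\Theta_i\le\theta_n$, agent $i$ travels at most $B_1\theta_n$ in any stage. By (2),

$$\mathbb E\int_{t_{j-1}}^{t_j}\mathbf 1_{\{\Theta_i\le\theta_n\}}\,|r_{lj}^\top\dot x_i^{(j)}|\,dt\le\frac{B_1\theta_n}{\sqrt{d-n}}.$$

For large $d$, Markov's inequality gives an event of probability at least $1-\varepsilon$ on which, for all $i\in S$ and all $l$, the sum of these integrals over $j\le l$ is at most $\sigma\beta_l$. We work on this event.

Let $x_i$ start at zero and have velocity $\dot x_i^{(j)}$ in stage $j$. Integrating (9) against this velocity yields

$$e_l^\top x_i(t)\le\beta_l(\Theta_i(t)+\sigma)\quad\text{if } i\in S,\ t\le t_l,\ \Theta_i(t)\le\theta_n.\tag{10}$$

*Step 3: consistency.* Suppose $x=x^{(j)}$ up to $t_j$, as is true for $j=1$. Each holder of wall $j$ has $\Theta_i\le\theta_j$ until then. By (10), the wall vanishes on a neighborhood of that agent's path. Locality gives $x^{(j+1)}=x^{(j)}$ up to $t_j$, and hence $x=x^{(j+1)}$ up to $t_{j+1}$ when $j<n$. By induction, $x$ is the run on the full costs (7) up to $t_n$.

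*Step 4: conclusions.* If $S=\{i\}$, stage $j$ ends when $\Theta_i=\theta_j$. Thus $\ell_i(t)=\int_0^{\Theta_i(t)}B$ for $t\le t_n$. The hypotheses of (i) give $t<t_l$ and $\Theta_i(t)\le\theta$, so (10) proves (i).

For (ii), every $t_j$ is finite. Otherwise, (8) and (10) would keep a holder of wall $j$ at distance at least $\sigma\beta_j$ from $x^*$ forever. Summation by parts gives

$$\ell_i(t_n)=\sum_j(B_j-B_{j+1})\Theta_i(t_j).$$

At time $t_j$, the agents with $\Theta_i\ge\theta_j$ have weight greater than $L_S-\lambda$. The weighted mean of $\ell_i(t_n)$ is therefore at least

$$\Big(1-\frac\lambda{L_S}\Big)\sum_j(B_j-B_{j+1})\theta_j=\Big(1-\frac\lambda{L_S}\Big)|B|.\qquad\square$$

For a deterministic algorithm, define the worst-case error of agent $i$ within travel ℓ by

$$\mathcal E_i(\ell)=\sup_{\mathcal F_G}\ \inf\{f(x_i(t))-f^*:\ell_i(t)\le\ell\}.$$

Let $\mathcal E^*(\ell)=\sup_B\Delta_B(\ell)$, with the supremum over profiles.

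**Theorem 3.** Fix a profile $B$, an agent $i$ and $\varepsilon\in(0,1)$. In every sufficiently large dimension, for every randomized algorithm, there is a problem in $\mathcal F_G$ on which, with probability at least $1-\varepsilon$,

$$f(x_i(t))-f^*\ge\Delta_B(\ell_i(t))-\varepsilon\qquad\text{for all }t\ge0.\tag{11}$$

Consequently, every deterministic algorithm has $\mathcal E_i(\ell)\ge\mathcal E^*(\ell)$ for all $i$ and ℓ. Steepest descent attains equality for all $i$ and ℓ.

*Proof.* The case $|B|=0$ is trivial. Otherwise, approximate $B$ from below, almost everywhere, by step profiles with $\theta_n<1/\mu$ and strict inequality in (5). By dominated convergence, the integrals $\int_0^\theta B$ are approximated locally uniformly, and the tail integrals defining $\Delta_B$ uniformly. Error curves are $G$-Lipschitz, and $\Delta_B$ tends to zero. Hence some such step profile has an error curve at least $\Delta_B-\varepsilon/2$ everywhere. Replace $B$ by it.

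Use (7) with all walls held by agent $i$. Since

$$\sum_j\beta_j^2\theta_j^2=\int2\theta B^2\,d\theta<R^2,$$

equation (8) gives $\|x^*\|\le R$ for small σ and large λ. Also $B_1\le G$, so the problem belongs to $\mathcal F_G$.

Apply Lemma 2 with $S=\{i\}$ and $L_i=\lambda$. Suppose $\ell_i(t)=\int_0^\theta B$ with $\theta<\theta_n$; for larger travel there is nothing to prove. As a function of $s=e_l^\top x/\beta_l$, the $l$th separable component of $f$ has derivative $-\beta_l^2(1-\mu s)\le0$ for $s\le\theta_l+2\sigma$. Lemma 2(i) therefore gives

$$f(x_i(t))-f^*\ge\sum_{l:\theta_l>\theta}\beta_l^2\int_{\theta+\sigma}^{\theta_l+\sigma}(1-\mu s)\,ds\ge\Delta_B(\ell_i(t))-\mu\sigma\int B^2.$$

For small σ, the last term is at most $\varepsilon/2$. This proves (11) for a random frame and each fixed seed. The distribution of the problem does not depend on the seed, so Fubini's theorem supplies a single frame that works with probability at least $1-\varepsilon$ over the seed.

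Letting $\varepsilon\to0$ and taking the supremum over $B$ gives $\mathcal E_i\ge\mathcal E^*$. Lemma 1 gives the reverse inequality for (3). □

Under a common speed limit $\|\dot x_i\|\le U$, we have $\ell_i(t)\le Ut$. Steepest descent at speed $U$ is thus exactly minimax optimal on $\mathcal F_G$ at every time, without knowing μ, $R$ or $G$.

**Corollary 4.** Consider the class $\mathcal F_G$.

(a) Let $\mu>0$ and $G\ge\mu R$, and let $m\ge0$ solve $e^m/\sqrt{1+2m}=G/(\mu R)$. Among deterministic algorithms that converge on the class, the minimax total travel of each agent is exactly

$$R\,\frac{1+m}{\sqrt{1+2m}}.$$

(b) If $\mu=0$, then $\ln(GR/\mathcal E^*(\ell))\sim2\ell^2/R^2$ as $\ell\to\infty$.

*Proof.* (a) By Lemma 1, Theorem 3 and the positivity of $\Delta_B$ on $[0,|B|)$, the minimax travel is $\sup_B|B|$. Put $c=R/\sqrt{1+2m}$ and $B^*(\theta)=\min\{G,c/\theta\}$. Then (5) holds with equality and $|B^*|=c(1+m)$. For each θ, the value $B^*(\theta)$ maximizes $y-\theta y^2/(2c)$ over $y\in[0,G]$. Integrating and using (5) gives $|B|\le|B^*|$ for every profile.

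(b) Let $\ell=\int_0^\theta B\ge R$, so that $\theta\ge R/G$. Splitting the integral at $R/G$ and using Cauchy–Schwarz gives $\ell\le R+R\sqrt{\frac12\ln(\theta G/R)}$. Hence

$$\Delta_B(\ell)\le\frac{R^2}{2\theta}\le\frac{GR}2e^{-2(\ell/R-1)^2}.$$

Conversely, for any $m\ge1$ take $c=R/\sqrt{1+2m}$ and cut off $\min\{G,c/\theta\}$ at $\theta=ce^m/G$. This profile has error $(e-1)cGe^{-m}$ at $\ell=cm$, and $2\ell^2/R^2\sim m$. □

We now prescribe the smoothness constants.

**Theorem 5.** On $\mathcal F_M$, the total travel of steepest descent satisfies

$$\ell(\infty)^2\le R^2\,\frac{\kappa\ln(2\kappa-1)}{2(\kappa-1)}\le R^2\Big(\frac12\ln\kappa+1\Big),\tag{12}$$

where the fraction is read as 1 at $\kappa=1$.

Conversely, let $\kappa_i=1+(M_i-\mu_i)/\mu$, let $\varepsilon\in(0,1)$, and let $\ell\ge0$ satisfy $\ell^2<R^2(\frac12\ln\kappa_i-\frac14)$. For every randomized algorithm there is a problem in $\mathcal F_M$ on which, with probability at least $1-\varepsilon$, agent $i$ travels more than ℓ or fails to converge to $x^*$. For $N=1$, $\kappa_1=\kappa$.

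*Proof.* If $\kappa=1$, the path is a segment. Otherwise, multiply the first term inside the bracket of (6) by $1-1/\kappa$, and use (1) in place of strong convexity. In the variables of Lemma 1, this gives

$$\int_0^{1/\mu}\Big(2\Big(1-\frac1\kappa\Big)\theta+\frac1M\Big)B^2\,d\theta\le R^2.$$

Cauchy–Schwarz yields the first inequality in (12). For the second, put $s=\kappa-1$. Using $\ln y\le y-1$ and $\ln y\le(y-1/y)/2$ for $y\ge1$,

$$\frac{\kappa\ln(2\kappa-1)}{\kappa-1}-\ln\kappa=\ln\frac{1+2s}{1+s}+\frac{\ln(1+2s)}s\le\frac s{1+s}+2-\frac{2s}{1+2s}\le2.$$

For the lower bound, take any $\lambda>0$, and let $m=\ln(1+\lambda/\mu)$ and $0<c<R/\sqrt{1+2m}$. Approximate $c/(\theta+1/\lambda)$ on $[0,1/\mu)$ from below by a step function $B$ with $\theta_n<1/\mu$. Then

$$\sum_j\beta_j^2\Big(\theta_j+\frac1\lambda\Big)^2=\frac{B_1^2}{\lambda^2}+\int2\Big(\theta+\frac1\lambda\Big)B^2\,d\theta\le c^2(1+2m)<R^2.$$

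By (8), $\|x^*\|\le R$ for small σ. Moreover, $|B|$ can be made arbitrarily close to $Rm/\sqrt{1+2m}$, and

$$\frac{m^2}{1+2m}\ge\frac12\ln\Big(1+\frac\lambda\mu\Big)-\frac14.\tag{13}$$

Now take $S=\{i\}$ and $\lambda=L_i=M_i-\mu_i$, so that the problem is in $\mathcal F_M$, and choose $B$ with $|B|>\ell$. On the event of Lemma 2, an agent that never travels more than ℓ has $e_n^\top x_i(t)\le\beta_n(\theta_n+\sigma)$ for all $t$. By (8), it does not converge to $x^*$. Fubini's theorem finishes the proof as before. □

Steepest descent makes everyone follow the same path, including agents whose own costs are nearly flat. The next theorem determines how much individual agents can save. Its condition has the form of Kraft's inequality for code lengths.

**Theorem 6.** There are universal constants $c_0$ and $C$ such that the following holds on $\mathcal F_M$, for all budgets $\bar\ell_1,\dots,\bar\ell_N\ge0$.

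(a) If a deterministic algorithm achieves $x_i(t)\to x^*$ and $\ell_i(\infty)\le\bar\ell_i$ for all agents and all problems, then

$$\sum_iM_i\,e^{-2(\bar\ell_i/R+3)^2}\le\mu.$$

(b) Suppose that

$$\sum_iM_i\,e^{-2\bar\ell_i^2/R^2}\le\mu.\tag{14}$$

Set $\eta_i=c_0\mu\,e^{2(\bar\ell_i/R+1)^2}$. For all sufficiently large $k$, every $x_i$ in (4) converges exponentially to $x^*$, and

$$\ell_i(\infty)\le\bar\ell_i+CR.$$

The threshold for $k$ depends only on the graph, the constants $\mu_i,M_i,\bar\ell_i/R$, and a bound on $\max_i\|\nabla f_i(0)\|/R$.

*Proof.* Replacing $f_i(x)$ by $f_i(Rx)/R^2$, assume $R=1$.

(a) Put $L_i=M_i-\mu_i$. For an integer $r\ge1$, let $S=\{i:\bar\ell_i\le r,\ L_i>0\}$. If $S$ is nonempty, use the step functions from the proof of Theorem 5 with $\lambda=L_S/(1+r)$. Since $\lambda_{ij}\le L_i$, the resulting problems are in $\mathcal F_M$. Lemma 2(ii) gives $r\ge\frac r{1+r}|B|$. By (13),

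$$L_S\le\mu(1+r)e^{2(1+r)^2+1/2}.$$

Grouping the agents according to $r-1\le\bar\ell_i<r$ yields

$$\sum_iL_ie^{-2(\bar\ell_i+3)^2}\le\mu\sum_{r\ge1}(1+r)e^{-4r-11/2}\le\frac\mu2.$$

Adding $\sum_i\mu_ie^{-18}\le\mu/2$ proves (a).

(b) Below, $C$ denotes universal constants. The letter $K$ denotes constants that may depend on the data listed in the theorem, but not on $k$ or on the horizon $T$. The vector field (4) is globally Lipschitz, so solutions exist for all time.

Let $\bar z$ be the mean of the $z_i$. Since $\sum_iv_i=0$,

$$u:=\dot{\bar z}=-\sum_i\nabla f_i(x_i).$$

Put $\nu=\mu/2$, and now let $W=(e^{\nu t}-1)/\nu\ge t$. For $T>0$, define

$$|p|_W^2=\int_0^TW\|p\|^2dt,\qquad|p|_\nu^2=\int_0^Te^{\nu t}\|p\|^2dt,$$

$$\rho=\max_{[0,T]}\|\bar z-x^*\|,\qquad Y^2=1+\rho^2+|u|_W^2.$$

Write $x_i=y_i+\zeta_i$, where $\dot y_i=\eta_i(\bar z-y_i)$ and $y_i(0)=0$. Let $q_i=\bar z-y_i$, so $\dot q_i=u-\eta_iq_i$. We take $c_0\ge1$, which ensures $\eta_i\ge4\nu$.

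*Step 1: the lag.* With $\tau_i=\min\{T,4/\eta_i\}$, we claim

$$|q_i|_W\le C\tau_iY,\qquad|q_i|_\nu^2\le C\tau_iY^2.\tag{15}$$

The point $y_i(t)$ is an average of earlier values of $\bar z$, so $\|q_i\|\le2\rho$. On $[0,\tau_i]$ we have $e^{\nu t}\le e$ and $W\le et$. This proves (15) if $T\le4/\eta_i$.

For larger $T$, multiply $\frac d{dt}\|q_i\|^2\le\|u\|^2/\eta_i-\eta_i\|q_i\|^2$ by $W$ and integrate by parts to obtain

$$\eta_i|q_i|_W^2\le|u|_W^2/\eta_i+|q_i|_\nu^2.$$

For $t\ge4/\eta_i$, we have $e^{\nu t}=1+\nu W\le\eta_iW/2$. Hence

$$|q_i|_\nu^2\le C\rho^2/\eta_i+\eta_i|q_i|_W^2/2.$$

These two inequalities imply (15).

*Step 2: the disagreement.* Let $\delta_i=z_i-\bar z$ and $h_i=\nabla f_i(x_i)$. Project (4b) and (4c) onto a Laplacian eigenvector with eigenvalue $\omega>0$, and denote the projections by hats. With $\hat w=(\hat v+N\hat h)/k$, for almost every $t$,

$$\frac d{dt}\begin{pmatrix}\hat\delta\\ \hat w\end{pmatrix}=k\begin{pmatrix}-\omega&-1\\ \omega&0\end{pmatrix}\begin{pmatrix}\hat\delta\\ \hat w\end{pmatrix}+\frac Nk\begin{pmatrix}0\\ \dot{\hat h}\end{pmatrix}.$$

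The matrix is Hurwitz, and the initial state is $(0,N\hat h(0)/k)$. Variation of constants and Young's convolution inequality give $|\delta|_\nu\le K(1+|\dot h|_\nu)/k$ for large $k$.

Next, $\dot\zeta_i=\eta_i(\delta_i-\zeta_i)$ gives $|\zeta|_\nu+|\dot\zeta|_\nu\le K|\delta|_\nu$. Also, $\|\dot h_i\|\le M_i(\eta_i\|q_i\|+\|\dot\zeta_i\|)$. Using (15) and absorbing the term $K|\dot\zeta|_\nu/k$, we obtain

$$|\zeta|_\nu+|\dot\zeta|_\nu\le KY/k.\tag{16}$$

*Step 3: the Lyapunov function.* Let $p_i=\bar z-x_i=q_i-\zeta_i$ and $\Delta=f(\bar z)-f^*$. Then

$$\dot\Delta\le-\|u\|^2+\|u\|\sum_iM_i\|p_i\|.$$

Smoothness and strong convexity give

$$h_i^\top(\bar z-x^*)\ge f_i(\bar z)-f_i(x^*)-\frac{M_i}2\|p_i\|^2+\frac{\mu_i}2\|x_i-x^*\|^2.$$

Since $\|x_i-x^*\|^2\ge\frac12\|\bar z-x^*\|^2-\|p_i\|^2$, summing over $i$ yields

$$-u^\top(\bar z-x^*)\ge\Delta+\frac\nu2\|\bar z-x^*\|^2-\sum_iM_i\|p_i\|^2.$$

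Thus $V=W\Delta+\frac12e^{\nu t}\|\bar z-x^*\|^2$ satisfies

$$\dot V\le-W\|u\|^2+W\|u\|\sum_iM_i\|p_i\|+e^{\nu t}\sum_iM_i\|p_i\|^2.$$

Put $s(T)=\sum_iM_i\tau_i$. By (14), $s(T)\le4/c_0$. Integrating and using (15), (16) and $W\le e^{\nu t}/\nu$ gives

$$V(T)+|u|_W^2\le\frac12+\big(Cs(T)+K/k\big)Y^2.$$

The right side is nondecreasing in $T$, so it also bounds $\rho^2/2$. Therefore $Y^2\le\frac52+3(Cs(T)+K/k)Y^2$. Here $C$ does not depend on $c_0$. Choosing first $c_0$ and then $k$ large gives $Y^2\le5$ for every $T$. Hence $V$ is bounded, and

$$A(T):=\int_0^TW\|u\|^2dt\le\frac12+\gamma+Cs(T),\qquad\gamma=K/k.\tag{17}$$

Boundedness of $V$ implies that $\bar z$, and hence each $y_i$, converges exponentially to $x^*$. By (16), $e^{\nu t}\|\zeta\|^2$ is bounded. So every $x_i$ converges exponentially to $x^*$.

*Step 4: the travel.* By (16) and Cauchy–Schwarz, $\zeta_i$ has length at most $K/k$. The length of $y_i$ is $\int\eta_i\|q_i\|$. Use $\|q_i\|\le2\sqrt5$ on $[0,1/\eta_i]$, and $\frac d{dt}\|q_i\|\le\|u\|-\eta_i\|q_i\|$ afterwards. For large $k$, this gives

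$$\ell_i(\infty)\le C+\int_{1/\eta_i}^\infty\|u\|\,dt.$$

Let $t^*\le\infty$ be the first time at which $A=\frac12+\gamma$. We have

$$\int_{1/\eta_i}^\infty\frac{dt}W=-\ln(1-e^{-\nu/\eta_i})\le\ln\Big(1+\frac{\eta_i}\nu\Big)\le2(\bar\ell_i+1)^2+C.$$

By Cauchy–Schwarz, the times before $t^*$ contribute at most $\sqrt{1+2\gamma}\,(\bar\ell_i+C)$. For large $k$, this is at most $\bar\ell_i+C$ with a larger $C$.

For $T\ge t^*$, (17) gives $A(T)-A(t^*)\le Cs(T)$. Put $T_j=e^{-j}/\nu$ for $j\ge0$. The integral of $1/W$ is at most one on $[T_0,\infty)$ and on each $[T_{j+1},T_j]$. The times after $t^*$ therefore contribute at most $C+C\sum_j\sqrt{s(T_j)}$.

Let $\pi_i=M_ie^{-2\bar\ell_i^2}/\mu$, so that $\sum_i\pi_i\le1$. Separating the cases $\bar\ell_i^2\le j/4$ and $\bar\ell_i^2>j/4$ gives

$$s(T_j)\le4\sum_i\pi_i\min\{e^{2\bar\ell_i^2-j},e^{-4\bar\ell_i}\}\le4\big(e^{-j/2}+e^{-2\sqrt j}\big).$$

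The square roots sum to a universal constant. Thus $\ell_i(\infty)\le\bar\ell_i+C$. □

**Remark 7.** The graph affects the required gain $k$, but it does not enter (14). The tuning satisfies $\sum_iM_i/\eta_i\le1/c_0$. For a single agent, (4) becomes $\ddot x/\eta+\dot x+\nabla f(x)=0$, and this condition says that the flow is overdamped.

## 5. EXAMPLES

Both examples are computed from closed formulas.

First, let $\mu_i=1/4$ and $M_i=\kappa/4$ with $\kappa>1$. The flow of Fitri and Kim (2020) is then critically damped when all agents hold the flattest quadratic in the class. Give every agent the scalar cost $\kappa(x-R)^2/8$ and start all states at zero. The agents remain in consensus and obey

$$\ddot x+\eta\dot x+\frac{\eta^2\kappa}4(x-R)=0.$$

Successive extreme errors shrink by the factor $e^{-\pi/\sqrt{\kappa-1}}$. For every η and every coupling gain, the total travel is

$$R\coth\frac\pi{2\sqrt{\kappa-1}}\ge\frac2\pi R\sqrt{\kappa-1}.$$

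At $\kappa=10^6$ this exceeds $636R$. By Theorem 5, steepest descent travels less than $2.70R$ on every problem in the class. For one agent, no algorithm can guarantee convergence within travel $2.58R$.

Second, fix $N$ and the $\mu_i$, and let the $M_i$ differ. The budgets

$$\bar\ell_i=R\sqrt{\tfrac12\big(\ln(NM_i/\mu)\big)_+}$$

satisfy (14). They exceed the individual lower bounds of Theorem 5 by at most a multiple of $R$ depending only on $N$. Hence (4) meets all these lower bounds simultaneously, up to such a term. In particular, if $M_1\to\infty$ while the other constants stay fixed, agent 1 travels $R\sqrt{\frac12\ln(M_1/\mu)}+O(R)$ in the worst case, while every other agent travels $O(R)$.

## 6. CONCLUSION

When progress is measured by distance travelled and the dimension is unrestricted, no algorithm improves the worst-case error of steepest descent on $\mathcal F_G$. With prescribed smoothness, a single agent needs travel $R\sqrt{\frac12\ln\kappa+O(1)}$, and the deterministic budgets of a network are described by (14) up to an additive $O(R)$. These results concern Euclidean travel and do not contradict the benefit of momentum when gradient evaluations are counted.

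The exact minimax travel for each finite κ is not determined here. For randomized algorithms we have proved only the individual bounds of Theorem 5, and whether randomization enlarges the region (14) in large networks is left open.

## REFERENCES

Brezis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Chakrabarti, K. and Baranwal, M. (2024). Distributed optimization via energy conservation laws in dilated coordinates. arXiv:2409.19279.

Drori, Y. and Taylor, A. (2022). On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68, 101590.

Fitri, I.R. and Kim, J.-S. (2020). Continuous-time accelerated algorithm for distributed optimization over undirected graph. *21st IFAC World Congress*, late breaking results.

Gharesifard, B. and Cortés, J. (2014). Distributed continuous-time convex optimization on weight-balanced digraphs. *IEEE Transactions on Automatic Control*, 59(3), 781–786.

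Gupta, C., Balakrishnan, S., and Ramdas, A. (2021). Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22.

Kia, S.S., Cortés, J., and Martínez, S. (2015). Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication. *Automatica*, 55, 254–264.

Muehlebach, M. and Jordan, M.I. (2020). Continuous-time lower bounds for gradient-based algorithms. *International Conference on Machine Learning*.

Nemirovski, A.S. and Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Ren, Z., Wang, L., and Shi, G. (2026). Distributed Nesterov flows for multi-agent optimization. arXiv:2604.17311.

Siegel, J.W. and Wojtowytsch, S. (2023). A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv preprint.

Su, W., Boyd, S., and Candès, E.J. (2016). A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *Journal of Machine Learning Research*, 17, 1–43.

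Taylor, A.B., Hendrickx, J.M., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 307–345.

Ushiyama, K., Sato, S., and Matsuo, T. (2022). Essential convergence rate of ordinary differential equations appearing in optimization. arXiv:2206.02599.

Wibisono, A., Wilson, A.C., and Jordan, M.I. (2016). A variational perspective on accelerated methods in optimization. *Proceedings of the National Academy of Sciences*, 113, E7351–E7358.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, 29.
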